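# Near-Optimal Treewidth Sparsifiers and the Necessity of Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much triangulation a local inference method must contain when the number of states is bounded. In the first part, we prove that every graph of treewidth $k$ has a minor with $O(k^{10})$ vertices and treewidth $\Omega(k)$, which answers a question of Chekuri and Chuzhoy. We then prove that it has a subgraph of maximum degree 8 and treewidth $\Omega\big(k/(\sqrt{\log k}\,(\log\log k)^3)\big)$. In the second part, we deduce the same lower bound for the number of variables in the largest table of an exact inference method. It holds on every graph, with at least 128 states per variable, for methods that add, multiply, divide and marginalize non-negative tables. The exponent $1/2$ of $\log k$ is best possible, both for subgraphs of bounded degree and for the task of finding the possible configurations with a fixed number of states.

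## 1 INTRODUCTION

The cost of junction tree propagation on a graph $G$ is governed by two numbers:

- the number $q$ of states of a variable;
- the *treewidth* $k=\mathrm{tw}(G)$, which is one less than the size of the largest clique in a best triangulation.

The largest table then has $q^{k+1}$ entries. Jensen and Jensen (1994) asked whether another local method could avoid triangulation. They argued, in a section they described as speculative, that none can. The argument has two steps:

- find a cycle which the method leaves untriangulated;
- put on it an instance with few states which the method gets wrong.

To obtain a bound on table sizes, we must replace the cycle by a subgraph of large treewidth. The second step is then known (Atserias et al., 2007), but it uses a number of states exponential in the degree. For fixed $q$, we therefore want a subgraph of *bounded degree* whose treewidth is as close to $k$ as possible.

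The best result we know is that of Chekuri and Chuzhoy (2015). They find a topological minor of degree 3, with $O(k^4)$ vertices and treewidth $k/\mathrm{polylog}\,k$, for an unspecified power of the logarithm. They leave open whether any minor of polynomial size, whatever its degree, keeps a constant fraction of the treewidth.

There are also lower bounds for unrestricted algorithms (Chandrasekaran et al., 2008; Kwisthout et al., 2010; Marx, 2010). These rest on complexity assumptions. A refutation of one of them, the Exponential Time Hypothesis, has recently been claimed; see Dias and Lima (2026). Our bounds are unconditional, but they concern a restricted class of methods.

In Section 2, we settle the question about small minors. In Sections 3 and 4, we use the answer to find a subgraph of degree 8 which loses only a factor $(\log k)^{1/2+o(1)}$. In Section 5, we turn this into a lower bound for propagation, and we show that the exponent $1/2$ cannot be improved. The constructions are existence proofs, and we make no claim about their running time.

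## 2 LINKAGES AND SMALL MINORS

Graphs may have parallel edges, and $\delta(S)$ denotes the set of edges with exactly one end in $S$. A graph comes with a set $W$ of $h$ *terminals*. A vertex set is *balanced* if it holds between a quarter and three quarters of the terminals.

**Definition 1** A *request* is a pair $(A,B)$ of disjoint subsets of $W$ of equal size. A graph *links* it if there are $|A|$ vertex-disjoint paths from $A$ to $B$. The *pattern* of the graph is the set of requests it links. A *rooted minor* is obtained by deleting edges, deleting isolated non-terminals, and contracting edges that do not join two terminals.

A request linked by a rooted minor of $G$ is also linked by $G$. We use two standard facts.

**(F1)** A graph of treewidth $k$ has a set of $k+1$ terminals for which it links every request (Reed, 1997).

**(F2)** If no vertex of $H$ holds more than half of the terminals, there is a balanced set $S$ such that $\mathrm{tw}(H)+1$ vertices cover $\delta(S)$.

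For (F2), remove a bag that leaves no component with more than half of the terminals. Then collect components and bag vertices until a quarter is reached.

**Theorem 1** *Every graph with $h$ terminals has a rooted minor with the same pattern and with $O(h^{10})$ vertices and edges.*

Kratsch and Wahlström (2012) preserve the pattern with $O(h^3)$ vertices, but their graph is not a minor. Before the proof, we recall two results.

**(R1)** If a graph links two requests, the two path systems can be chosen so that their union has at most $8h^4+8h$ vertices of degree above two (Chekuri and Chuzhoy, 2015, Theorem 1.3).

**(R2)** There are only $2^{O(h^3)}$ patterns on $h$ terminals.

To see (R2), direct each edge both ways and give each terminal $v$ a new source $v'$, with an arc to $v$. Write $A'$ for the sources of $A$. Then $(A,B)$ is linked if and only if $(W'\setminus A')\cup B$ is independent in the resulting gammoid on $W'\cup W$. Gammoids are representable (Mason, 1972), and there are at most $2^{n^3/4}$ representable matroids on $n\ge 12$ elements (Nelson, 2018).

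**Lemma 1** *If $G$ links $m\geq1$ given requests, it has a rooted minor with $O(m^2h^4)$ edges which links them.*

*Proof:* Take such a rooted minor $H$ with fewest edges. It is simple, so at most $h^2$ edges join two terminals. For any other edge $e$, one of the requests, $p$, fails in $H-e$, and one, $p'$, fails in $H/e$.

Fix $p$ and $p'$, and let $J\subseteq H$ be the union given by (R1). It has maximum degree at most 4. An edge $e$ belonging to $(p,p')$ lies in $J$, for otherwise $H-e$ links $p$. Let $v$ be a non-terminal end of $e$. If $v$ had degree at most two in $J$, the paths for $p'$ would either avoid $v$ or use $e$. In both cases they would survive in $H/e$. So $v$ has degree above two in $J$, and at most $4(8h^4+8h)$ edges belong to $(p,p')$. ∎

There may be exponentially many requests. We get round this with the Occam argument of Blumer et al. (1987).

*Proof of Theorem 1:* We may assume that $G$ has no proper rooted minor with the same pattern. Let $E'$ be the set of edges not joining two terminals. For each $e\in E'$, choose requests $p_e$ and $p'_e$ in the pattern of $G$ which fail in $G-e$ and $G/e$, respectively.

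Call a pattern *poor* if it contains both $p_e$ and $p'_e$ for fewer than half of the edges in $E'$. Draw $m$ edges from $E'$ uniformly and independently, and let $\Pi$ be the set of their requests. A given poor pattern contains $\Pi$ with probability at most $2^{-m}$. By (R2), we can take $m=O(h^3)$ and choose $\Pi$ so that no poor pattern contains it.

Let $H$ be the rooted minor that Lemma 1 gives for $\Pi$. It has $O(h^{10})$ edges, and its pattern is not poor. Suppose that $H$ links both $p_e$ and $p'_e$. Then $H$ is a rooted minor of neither $G-e$ nor $G/e$. So $e$ was neither deleted nor contracted, and it is an edge of $H$. Hence $|E'|\le 2|E(H)|$.

Finally, $G$ has at most $h^2$ other edges and no isolated non-terminals. ∎

**Corollary 1** *Every graph of treewidth $k\ge1$ has a minor with $O(k^{10})$ vertices and treewidth at least $(k+1)/4-1$.*

*Proof:* Apply Theorem 1 to the terminals of (F1). At least $(k+1)/4$ disjoint paths cross every balanced cut of the minor. Now use (F2). ∎

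## 3 WEIGHTED MINORS

We next give the edges weights $w$, so that every vertex has a bounded *load* $w(\delta(v))$ while every balanced cut is heavy. The weights will later serve as sampling probabilities.

**Definition 2** Let $v_1,\dots,v_z$ be a list of vertices, with repetitions allowed. Let $P,Q\subseteq\{1,\dots,z\}$ be disjoint and of equal size. A *$\gamma$-system from $P$ to $Q$* is a pairing of $P$ with $Q$, together with a path from $v_i$ to $v_j$ for each pair $(i,j)$. Each vertex may lie on at most $\gamma$ paths of positive length. The list is *$\gamma$-routable* if such a system exists for all $P$ and $Q$. Here $\gamma$ is a positive integer.

**Lemma 2** *A $\gamma$-routable list of terminals remains $\gamma$-routable in the minor of Theorem 1.*

*Proof:* Direct the paths of positive length from $P$ to $Q$, and divide by $\gamma$. This is a flow between terminals with at most one unit through each vertex. By integrality of network flows, it is a convex combination of integral flows of the same kind. Apart from cycles, each of these links a request.

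Link the same requests in the minor, take the same combination, and multiply by $\gamma$. We get a flow with the original integer net supplies and at most $\gamma$ units through each vertex. There is then an integral flow with these properties, and we decompose it into paths. The indices left over are paired by paths of length zero. ∎

The next lemma is a form of the cut-matching game (Khandekar et al., 2009; Sherman, 2009). It uses the following theorem of Arora et al. (2009), in the form given by Feige et al. (2008).

**(R3)** For every $\ell_1$ metric $d$ on at most $Z$ points, there is a 1-Lipschitz real function $f$ with $\sum_{i<j}|f(i)-f(j)|\ge \Omega(1/\sqrt{\log Z})\sum_{i<j}d(i,j)$.

**Lemma 3** *There is a constant $c\in(0,1]$ such that, for each $Z\ge3$, some $t=O(\log^2Z)$ has the following property. A $\gamma$-routable list of length $z\le Z$ has $t$ $\gamma$-systems in which every $A\subseteq\{1,\dots,z\}$ separates, in total, at least*

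$$c\,t\,\min(|A|,z-|A|)/\sqrt{\log Z}\quad\text{pairs.}$$

*Proof:* Assume $z\geq2$. For a non-empty proper subset $A$, put $y_A=\mathbf 1_A-(|A|/z)\mathbf 1$. Then $\|y_A\|^2=|A|(z-|A|)/z\ge\frac12\min(|A|,z-|A|)$. If $L$ is the Laplacian of the pairing of a system, $A$ separates $y_A^{\mathsf T}Ly_A$ of its pairs.

Given a distribution on the sets $A$, let $d(i,j)$ be the expectation of $\mathbf 1[A\text{ separates }i,j]/\|y_A\|^2$. This is an $\ell_1$ metric with $\sum_{i<j}d(i,j)=z$. Take $f$ from (R3). Let $P$ and $Q$ be the $\lfloor z/2\rfloor$ lowest and highest indices under $f$, and let $\mu$ be a median. Any system from $P$ to $Q$ satisfies

$$\sum_{\text{pairs}}d(i,j)\ \ge\ \sum_i|f(i)-\mu|\ \ge\ \frac1z\sum_{i<j}|f(i)-f(j)|\ \ge\ \theta,$$

where $\theta=\Omega(1/\sqrt{\log Z})$. By the minimax theorem, there is a distribution on systems with $y_A^{\mathsf T}(\mathbb EL)y_A\ge\theta\|y_A\|^2$ for all $A$.

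Draw $t$ systems independently. We have $\|\mathbb EL-L_i\|\le2$. By the matrix Hoeffding inequality (Tropp, 2012), $\sum_i(\mathbb EL-L_i)$ has an eigenvalue above $t\theta/2$ with probability at most $z\exp(-t\theta^2/128)$. This is below 1 for some $t=O(\log^2Z)$. ∎

Sampling edges at random would fail in a long and narrow part of the graph, since some cross-section would lose all its edges. Property (c) below says that such parts can be shortened. The quadratic potential in the proof yields a well-linked decomposition like that of Chuzhoy (2012).

From now on, $k$ is sufficiently large, and a vertex of a minor holds the terminals in its branch set.

**Lemma 4** *Let $G$ have treewidth $k$, with terminals as in (F1). There are numbers $L=(\log k)^{O(1)}$ and $\kappa=\Theta\big(k/\sqrt{\log k\log\log k}\big)$, and a connected rooted minor $\Gamma$ with $O(k^{10})$ vertices and edge weights $w$, such that*

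*(a) all loads are at most 3, and all weights are at least $1/L$;*

*(b) $w(\delta(S))\ge\kappa$ for every balanced $S$;*

*(c) every terminal-free set $U$ with $w(\delta(U))\le\log^2k$ has at most $L$ vertices.*

*Proof:* Apply Theorem 1 to $G$, and then Lemma 3 to the list of terminals with $\gamma=1$. Let $M$ be the union of the $t=O(\log^2k)$ systems, with edges counted with multiplicity. Then $M$ is connected, its degrees are at most $2t$, and

$$|\delta_M(S)|=\Omega(tk/\sqrt{\log k})\quad\text{for balanced }S.\tag{1}$$

Put $Z=\lceil\log^5k\rceil$. Partition the non-terminals of $M$ into *parts* $X$ with $|\delta_M(X)|\le Z$, so as to minimize $\sum_X|\delta_M(X)|^2$. The partition into singletons is admissible. Minimality has two consequences.

First, a union of parts with at most $Z$ boundary edges consists of at most $Z^2$ parts. Otherwise we could merge them.

Second, split a part $X$ into two sets with $p$ edges between them. Let the two sets meet $a$ and $b$ edges of $\delta_M(X)$, where $a\le b$. We claim that $a\le3p$. This is clear if $p>a$. Otherwise the split is admissible, so $(a+p)^2+(b+p)^2\ge(a+b)^2$. This gives $ab\le p(a+b+p)\le3bp$, as claimed.

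List the ends in $X$ of the edges of $\delta_M(X)$. By the claim and the max-flow min-cut theorem, any two disjoint sublists of equal size can be paired by paths in $M[X]$ using each edge at most three times. So the list is $\gamma$-routable with $\gamma=6t$.

Apply Theorem 1 to $M[X]$, with the listed vertices as terminals. Then apply Lemmas 2 and 3 to get $t'=O(\log^2Z)$ systems in the resulting minor. The listed vertices and the paths of these systems form the *gadget* of $X$. It has $O(Z^{10})$ vertices. It is connected, since every non-trivial split of the list separates a pair.

We obtain $\Gamma$ by replacing each part with its gadget. An edge of a gadget gets weight $1/(t'\gamma)$ for each path using it. Every edge of $M$ not inside a part is kept, with weight

$$\varepsilon=c/(\gamma\sqrt{\log Z}).$$

The two kinds of edges contribute at most 2 and 1 to a load. This proves (a), for large enough $L$.

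Given $S\subseteq V(\Gamma)$, define $S^*\subseteq V(M)$ as follows. It contains the terminals of $S$, and each part for which most of the list lies in $S$. If $a$ entries of a list are on the minority side, Lemma 3 shows that $\delta(S)$ has weight at least $\varepsilon a$ inside that gadget. An edge of $\delta_M(S^*)$ either lies in $\delta(S)$ or has an end on a minority side. Hence

$$\varepsilon\,|\delta_M(S^*)|\le w(\delta(S)).\tag{2}$$

Now (1) and (2) give (b).

For $U$ as in (c), inequality (2) gives $|\delta_M(U^*)|\le\varepsilon^{-1}\log^2k\le Z$. So $U^*$ has at most $Z^2$ parts. Any other gadget meeting $U$ contains an edge of $\delta(U)$. By the lower bound on the weights, there are $(\log k)^{O(1)}$ such gadgets. Since each gadget has $O(Z^{10})$ vertices, (c) follows. ∎

**Lemma 5** *Edges of $\Gamma$ can be contracted so that all loads are at most 8, each vertex holds less than a quarter of the terminals, and there is a spanning tree $T$ of maximum degree at most 7.*

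*Proof:* Call a set *small* if it holds less than a quarter of the terminals. By (b), a union of two small sets is small whenever its boundary has weight below $\kappa$.

Partition $V(\Gamma)$ into as few connected small sets of boundary weight at most 3 as possible. Call a set of the partition *light* if its boundary weight is below $3/2$, and *heavy* otherwise. No two light sets are adjacent, since they could be merged.

Regard a light set $Y$ as a job of size $w(\delta(Y))$. Share it among its neighbours in proportion to the weights of the connecting edges. A heavy set then receives at most 3. By the rounding theorem of Lenstra et al. (1990), each job can be given to a single neighbour, with an excess of at most one job size. Merge each light set into that neighbour. All boundary weights remain at most $3+3+3/2=15/2$ throughout, so the merged sets are small. Contract them.

We claim that every cut now has weight at least $3/2$. Otherwise one side of a lighter cut is small, by (b). A component of that side has boundary weight below $3/2$ and contains a heavy set. It is therefore a connected small union of at least two sets of the partition. This contradicts minimality.

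Consequently, deleting a non-empty vertex set $X$ leaves at most $(15/2)|X|/(3/2)=5|X|$ components. Win (1989) proved that a connected graph has a spanning tree of maximum degree at most $D$ if deleting any $X$ leaves at most $(D-2)|X|+2$ components. We take $D=7$. ∎

We keep the name $\Gamma$ for the contracted graph, adding the weights of parallel edges. Properties (b) and (c) and the lower bound on the weights still hold.

## 4 SUBGRAPHS OF BOUNDED DEGREE

**Theorem 2** *Every graph of treewidth $k$ has a subgraph of maximum degree at most 8 and treewidth*

$$\Omega\!\left(\frac{k}{\sqrt{\log k}\,(\log\log k)^3}\right).$$

The subgraph will come from $T$ and a random matching. The matching has to repair the balanced cuts in which $T$ has few edges, so we begin by counting these. Put

$$K=(\log\log k)^{5/2}.$$

**Definition 3** A set $S\subseteq V(\Gamma)$ is *tidy* if every component of $\Gamma[S]$ and of $\Gamma-S$ holds a terminal. It is *critical* if it is tidy and balanced and $|\delta_T(S)|\le\kappa/K$.

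**Lemma 6** *Uniformly for $\alpha\ge\kappa$, there are $\exp(o(\alpha))$ critical sets $S$ with $w(\delta(S))\le\alpha$.*

We count by random contraction (Karger and Stein, 1996). Easo et al. (2025) use a related idea to count minimal cutsets in percolation.

*Proof:* We first count the possible sets of terminals held by $S$. Take the smallest subtree of $T$ containing all terminals, and suppress its terminal-free vertices of degree two. At most $2h$ edges remain. The terminals in $S$ are determined by the side of one terminal and by which of these edges have their ends on different sides. At most $\kappa/K$ edges do. The number of possibilities is therefore

$$\exp\big(O((\kappa/K)\log(hK/\kappa))\big)=\exp(o(\kappa)).$$

Fix one possibility $A$. Define weights $u=w+K\mathbf 1_T$. Every cut has $u$-weight at least $K$, and the sets we are counting have $u(\delta(S))\le2\alpha$.

Start with the partition of $V(\Gamma)$ into singletons. A class is *active* if it is terminal-free and has at most $L$ vertices. While there are active classes, do the following:

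1. Take a smallest active class $X$.
2. Choose an edge of $\delta(X)$ with probability proportional to $u$, and merge the classes at its ends.

After a merge, the new class is inactive or has at least $2|X|$ vertices. So each vertex belongs to the chosen class at most $1+\log_2L$ times.

Say that $S$ *survives* if no edge of $\delta(S)$ is ever chosen. Given survival so far, a step fails with probability

$$x=u(\delta(X)\cap\delta(S))/u(\delta(X)).$$

Along every surviving history, these numbers sum to at most $4\alpha(1+\log_2L)/K$.

The class $X$ is connected and terminal-free, and $S$ is tidy. So some edge of $\delta(X)$ is not in $\delta(S)$. Hence $1-x\ge1/\Lambda$, where $\Lambda=L^2(8+7K)$. By convexity, $-\log(1-x)\le2x\log\Lambda$. It follows that $S$ survives with probability at least

$$\exp\big(-O(\alpha\log L\log\Lambda/K)\big)=\exp(-o(\alpha)).\tag{3}$$

We next bound the number of survivors in any run. No two classes holding terminals are ever merged. At the end, contract all classes. Identify those holding terminals of $A$ into one vertex, and those holding other terminals into a second vertex.

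A cut separating these two vertices is balanced, so it has $w$-weight at least $\kappa$. Any other cut has a terminal-free side containing more than $L$ vertices of $\Gamma$. By (c), its weight exceeds $\lambda=\log^2k$. So every cut has weight at least $\lambda$.

In a graph with $N$ vertices and this property, at most $N^{2r}$ cuts have weight at most $r\lambda$, for each positive integer $r$ (Karger and Stein, 1996). Here $N=O(k^{10})$. Thus at most $N^{2\lceil\alpha/\lambda\rceil}=\exp(o(\alpha))$ of our sets survive. Taking expectations and using (3) proves the lemma. ∎

**Lemma 7** *If all loads are at most 1, there is a random matching with the following property. For each edge set $C$ of weight $\alpha$, the probability that the matching has at most $\alpha/64$ edges in $C$ is at most $2e^{-\alpha/50}$.*

*Proof:* Go through the edges in a fixed order, proposing each $e$ independently with probability $w(e)/8$. An edge is *blocked* if it shares an end with an earlier proposed edge. The proposed edges that are not blocked form a matching.

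Let $d(v)\le1$ be the weight of $C$ at $v$. The blocked weight in $C$ is at most the sum of $d(v)+d(v')$ over the proposed edges $vv'$. This sum has independent terms in $[0,2]$ and mean at most $\alpha/4$. By Chernoff's bound, it reaches $\alpha/2$ with probability at most $e^{-\alpha/24}$.

Let $B$ be the unblocked weight in $C$, and let $Y$ be the number of matching edges in $C$. Conditioning on the edges in order gives $\mathbb E\exp(-Y+0.63B/8)\le1$. So the event that $B\ge\alpha/2$ and $Y\le\alpha/64$ has probability at most $e^{-\alpha/50}$. ∎

*Proof of Theorem 2:* Apply Lemma 7 to $w/8$. For each integer $j\ge\lfloor\kappa\rfloor$, there are $\exp(o(j))$ critical sets whose cut has weight in $[j,j+1)$. For each of them, the matching has at most $\kappa/512$ edges in the cut with probability at most $2e^{-j/400}$. These probabilities sum to less than 1. Fix a matching with more than $\kappa/512$ edges in every critical cut, and let $F$ be its union with $T$. The degrees in $F$ are at most 8.

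Let $S$ be balanced. If either side has a terminal-free component in $\Gamma$, move that component to the other side. This removes edges from the cut and adds none. By repeating the step, we reach a tidy balanced set. Either $T$ has more than $\kappa/K$ edges in its cut, or the set is critical. In both cases, $|\delta_F(S)|\ge\kappa/K$. By (F2),

$$\mathrm{tw}(F)+1\ge\kappa/(8K),$$

which is the required bound.

Finally, $F$ is a minor of $G$. Represent each edge of $F$ by one edge of $G$. In each branch set, keep a minimal tree connecting the ends of these edges. The result is a subgraph of $G$ of maximum degree at most 8, and it has $F$ as a minor. ∎

## 5 HOW MUCH TRIANGULATION IS NECESSARY

We now return to propagation. A lower bound needs a definition of what it means to process information locally, and we use the following one.

### Specifications

The vertices of $G$ are discrete variables. An *instance* gives each maximal clique a non-negative potential, such that the product of the potentials is not identically zero.

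A *table method* starts from the potentials and from constant positive tables. It forms new tables by

- pointwise sums, products and quotients of two tables, where a quotient by zero may take any non-negative value;
- summing a variable out of a table.

The variables of a table are its *scope*. The number of steps is unrestricted, and the steps may depend on the instance. Junction tree propagation, variable elimination and finite schedules of message passing are table methods.

A method *finds the possible configurations* if, for every instance, it produces on each maximal clique a table with the same zeros as the marginal. Every exact method does this.

A *closed family of order $s$* is a non-empty set $\mathcal F$ of configurations, each on at most $s$ variables, such that

- every restriction of a member is a member;
- a member on fewer than $s$ variables extends, within $\mathcal F$, to any further variable.

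**Observation 1** Suppose that all scopes have at most $s$ variables, and that each potential is positive at the members of $\mathcal F$ on its scope. Then so is every table formed. Restriction gives this for the pointwise operations, and extension gives it for summation.

**Theorem 3** *Let $G$ be any graph of treewidth $k$, and let each variable have at least 128 states. A table method which finds the possible configurations on $G$ uses a scope with*

$$\Omega\!\left(\frac{k}{\sqrt{\log k}\,(\log\log k)^3}\right)$$

*variables. In particular, this holds for every exact table method.*

*Proof:* We use the parity instance of Atserias et al. (2007). Let $H$ be a component of largest treewidth $s$ in the subgraph of Theorem 2. Assume that all scopes, including the cliques, have at most $s$ variables.

Fix a vertex $r$ of $H$. A *legal state* of $v\in V(H)$ is a set of edges of $H$ at $v$, of odd size if $v=r$ and of even size otherwise. There are at most $2^7$ legal states. On a maximal clique $U$, let the relation $R_U$ say that the variables of $H$ are in legal states, and that the two ends of each edge of $H$ agree on whether it is chosen. No configuration satisfies all the relations, since no edge set has exactly one vertex of odd degree.

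By Seymour and Thomas (1993), each set $P$ of at most $s$ variables can be assigned a component $\beta(P)$ of $H-P$, such that $\beta(P')\subseteq\beta(P)$ when $P\subseteq P'$. Put a configuration on $P$ in $\mathcal F$ if there are $z\in\beta(P)$ and $D\subseteq E(H)$ such that

- the vertices of odd degree in $D$ are $\{r\}\mathbin\triangle\{z\}$;
- each $v\in P\cap V(H)$ has the state $D\cap\delta(v)$, and the other variables of $P$ are in their first state.

This family contains the empty configuration and is closed under restriction. Its members on cliques satisfy the relations. To extend a member to $v$, take a path in $\beta(P)$ from $z$ to $\beta(P\cup\{v\})$, and replace $D$ by its symmetric difference with the path. So $\mathcal F$ is closed of order $s$.

List the maximal cliques as $U_1,U_2,\dots$. Let $j$ be the first index for which $R_{U_1},\dots,R_{U_j}$ have no common solution. As potentials, take the indicators of $R_{U_i}$ for $i<j$, and ones elsewhere. The marginal on $U_j$ is zero throughout $R_{U_j}$. But $\mathcal F$ has a member in $R_{U_j}$, and by Observation 1 the output of the method is positive there. ∎

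**Remark 1** *The theorem also covers table methods for the updating task of Jensen and Jensen (1994), since the potentials can be entered one at a time.*

It remains to show that the square root is the right loss.

**Theorem 4** *There are bipartite graphs of arbitrarily large treewidth $k$ such that*

*(i) every subgraph of maximum degree at most $\Delta$, where $\Delta\geq2$, has treewidth $O\big(k\sqrt{\log\Delta\,\log\log k/\log k}\big)$;*

*(ii) for each fixed number $q$ of states, a table method with scopes of size $O\big(k\log\log k/\sqrt{\log k}\big)$ finds the possible configurations.*

The ideas here are borrowed. The example is a discrete form of the Gaussian graphs that separate vertex from edge expansion (Louis et al., 2013). Part (ii) uses the idea of the sparsification lemma (Impagliazzo et al., 2001).

**Example 1** Let $m\ge10$, $d=m^2$ and $N=m^d$. The $n=2N$ vertices are the pairs $(x,i)$ with $x\in\{1,\dots,m\}^d$ and $i\in\{0,1\}$. Join $(x,0)$ to $(y,1)$ when $\|x-y\|_2\le4m$.

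*Proof of Theorem 4:* Contract each edge from $(x,0)$ to $(x,1)$. Suppose that two sets of lattice points, of densities $a$ and $b$, have no edge between them. The unions of their unit cells are at distance at least $3m$ in a cube of side $m$. Let $f$ be the distance to the first union, truncated at $3m$. The Poincaré inequality for the cube gives $9m^2ab\le\mathrm{Var}f\le m^2/\pi^2$. So $a$ and $b$ cannot both be at least $1/6$.

Applying (F2) with all points as terminals, we get $k+1>N/12$. Thus $k=\Theta(n)$ and $m=\Theta(\sqrt{\log k/\log\log k})$.

(i) Consider a subgraph of maximum degree at most $\Delta$, and a set $U$ of at least $n/m$ vertices. Let $g$ be a standard Gaussian vector. Divide the values of $\langle g,x\rangle$ into intervals of length $\ell=m^2/100$, with a uniformly random shift. Delete each vertex of $U$ that has a neighbour in another interval. A given vertex is deleted with probability at most

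$$\frac2\ell\,\mathbb E\max_y|\langle g,x-y\rangle|=O(\sqrt{\log\Delta}/m),$$

where $y$ ranges over its neighbours in the subgraph.

Fix $x$ and choose a lattice point $y$ uniformly. Each coordinate of $y$ differs from that of $x$ by at least $m/5$ with probability at least $1/2$. If $\|x-y\|_2<m^2/10$, fewer than $d/4$ coordinates do so. By Hoeffding's inequality, this has probability at most $e^{-d/8}$. So at most a fraction $me^{-d/8}<0.01$ of $U$ is that close to $x$. Any other vertex shares an interval with $x$ with probability at most $0.08$.

By Markov's inequality, some outcome deletes $O(|U|\sqrt{\log\Delta}/m)$ vertices and puts at most a fraction $0.27$ of the ordered pairs of $U$ in a common interval. Each remaining component then has at most $2|U|/3$ vertices. We recurse until the components have fewer than $n/m$ vertices. Summing the geometric series bounds the treewidth by $O(n\sqrt{\log\Delta}/m)$.

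(ii) Let $\tau$ be the largest treewidth of a subgraph of maximum degree at most $q^2m$. Put $s=\lceil n/m\rceil+\tau+3$. By (i), $s$ has the required size.

On each set of at most $s$ variables, form the product of the potentials it contains. Repeatedly multiply each table by the marginal of each other table on their common variables, until no new zeros arise. The positive entries then form a closed family $\mathcal F$ of order $s$. It contains every restriction, to at most $s$ variables, of a possible configuration. We show conversely that a member $y$ on an edge extends to a possible configuration.

For $v$ outside the scope of $y$, call a pair $(v,a)$ *live* if $y$ extended by $v=a$ is in $\mathcal F$. Two live pairs *conflict* if their variables are adjacent and the potential is zero at their states. While some live pair conflicts with at least $qm$ others, extend $y$ by that pair. No pair becomes live in such a step, and at least $qm$ cease to be live. So there are at most $n/m$ steps.

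At the end, the edges carrying a conflict form a graph of maximum degree at most $q^2m$. Take a tree decomposition of it, on the variables outside $y$, with width at most $\tau$. Going from the root outwards, restrict and extend to choose compatible configurations of the bags, each of which lies in $\mathcal F$ together with $y$. All the chosen pairs are live. Every edge within a bag or meeting the scope of $y$ has positive potential, by membership in $\mathcal F$. The remaining edges carry no conflict. The configuration is therefore possible. ∎

So for each fixed $q\ge128$, the largest factor by which a table method for possible configurations can undercut the clique size of the best junction tree is $(\log k)^{1/2+o(1)}$.

Some questions remain. The upper and lower bounds differ by powers of $\log\log k$. We have not reduced the degree from 8 to 3, which would reduce the number of states from 128 to 4. Theorem 4(ii) finds the zeros of the marginals, but not their values. Finally, Theorem 3 does not cover methods that subtract or that insert zeros of their own, as conditioning does.

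### References

Arora, S., Rao, S. and Vazirani, U. (2009). Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56.

Atserias, A., Bulatov, A. and Dalmau, V. (2007). On the power of $k$-consistency. *ICALP*.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1987). Occam's razor. *Inform. Process. Lett.* 24.

Chandrasekaran, V., Srebro, N. and Harsha, P. (2008). Complexity of inference in graphical models. *UAI*.

Chekuri, C. and Chuzhoy, J. (2015). Degree-3 treewidth sparsifiers. *SODA*; arXiv:1410.1016.

Chuzhoy, J. (2012). On vertex sparsifiers with Steiner nodes. *STOC*.

Dias, F. and Lima, Y. (2026). Limits and constants of OpenAI's claimed ETH refutation. arXiv:2611.00517.

Easo, P., Severo, F. and Tassion, V. (2025). Counting minimal cutsets and $p_c<1$. *Forum Math. Pi* 13.

Feige, U., Hajiaghayi, M. and Lee, J. R. (2008). Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.* 38.

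Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Jensen, F. V. and Jensen, F. (1994). Optimal junction trees. *UAI*; arXiv:1302.6823.

Karger, D. and Stein, C. (1996). A new approach to the minimum cut problem. *J. ACM* 43.

Khandekar, R., Rao, S. and Vazirani, U. (2009). Graph partitioning using single commodity flows. *J. ACM* 56.

Kratsch, S. and Wahlström, M. (2012). Representative sets and irrelevant vertices: new tools for kernelization. *FOCS*.

Kwisthout, J., Bodlaender, H. and van der Gaag, L. (2010). The necessity of bounded treewidth for efficient inference in Bayesian networks. *ECAI*.

Lenstra, J. K., Shmoys, D. and Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46.

Louis, A., Raghavendra, P. and Vempala, S. (2013). The complexity of approximating vertex expansion. *FOCS*.

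Marx, D. (2010). Can you beat treewidth? *Theory Comput.* 6.

Mason, J. H. (1972). On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.* 25.

Nelson, P. (2018). Almost all matroids are nonrepresentable. *Bull. London Math. Soc.* 50.

Reed, B. (1997). Tree width and tangles: a new connectivity measure and some applications. *Surveys in Combinatorics*.

Seymour, P. and Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58.

Sherman, J. (2009). Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut. *FOCS*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Win, S. (1989). On a connection between the existence of $k$-trees and the toughness of a graph. *Graphs Combin.* 5.
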